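# Gaussian Noise Dimension versus Smoothness in Homeomorphic Random Walk Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk generator samples a data manifold by iterating a step $x'=g(x,\epsilon)$ with Gaussian noise $\epsilon\in\mathbb R^D$. We ask how large $D$ must be if the step has exactly a prescribed law and every map $g(\cdot,\epsilon)$ is a homeomorphism. Our setting is a closed connected manifold $M$ of dimension $d\ge2$ with a positive continuous transition density. Let $c_k$ be the least $c$ such that some $d+k$ vector fields on $M$ have rank at least $d-c$ everywhere. For $D=d+k$ and $0\le k<c_k$, we prove that the critical local Hölder smoothness of $g$ is exactly $1+k/c_k$. Consequently, for generators of class $C^s$ with $1\le s\le2$, the worst-case noise dimension is
$$d+(s-1)\sqrt{d/s}+O(1).$$
Complex projective spaces attain this bound. For $C^\infty$ generators the worst case is $d+\Theta(\sqrt d)$, whereas steps of full rank in the noise can require $2d-1$ coordinates.

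**Keywords:** generative models, manifold learning, reparameterization, random diffeomorphisms, degeneracy loci

## 1 Introduction

A closed manifold is not homeomorphic to a Euclidean space, so no decoder identifies it with the support of a Gaussian prior. Li, Lindenbaum, Cheng and Cloninger [14] call this *prior mismatch* and relate it to mode and posterior collapse. Their variational diffusion autoencoder (VDAE) replaces one-shot generation by a random walk. In idealized form, one step is
$$g(x,\epsilon)=\psi^{-1}\big(\psi(x)+\mathbf C(x)^{1/2}\epsilon\big),\qquad \epsilon\sim\mathcal N(0,I_D),$$
where $\psi$ is a diffusion map and $D$ is large enough for $\psi$ to be locally bi-Lipschitz.

The Gaussian prior is still present, now as the noise that drives each step. What does the topology of the data still cost? At least $d$ noise coordinates are needed for a differentiable step. Constructions through an encoder or a spanning family of vector fields need as many coordinates as an immersion, which can be $2d-1$, unless the tangent bundle is trivial.

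We show that the true cost depends on the smoothness of the generator. A generator may lose rank in the noise and still have exactly the right law. Topology forces a certain loss of rank, and smoothness limits how much can be tolerated.

**Our contributions.** For positive continuous transition densities on closed connected manifolds of dimension $d\ge2$: **1)** We compute the critical smoothness of exact homeomorphic generators for every manifold and every $D\ge d$, whenever it is below $2$. **2)** We determine the worst-case noise dimension up to an additive constant for each class from $C^1$ to $C^2$. **3)** We show that $d+\lceil\sqrt{2d}\rceil$ coordinates always suffice for $C^\infty$ generators. For $D>d$, a smooth locally bi-Lipschitz encoder is exactly what *full-rank* generators require. **4)** For short steps of the heat diffusion, our maps can be chosen nearly isometric with high probability.

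## 2 Background

Throughout, $M$ is a smooth closed connected Riemannian manifold of dimension $d\ge2$, and $dy$ is its normalized volume. We write $\mathcal G$ for the group of smooth diffeomorphisms smoothly isotopic to the identity, with the $C^\infty$ topology.

**Random walks.** A transition density is a function $p\ge0$ on $M\times M$ with $\int p(x,y)\,dy=1$ for every $x$. The letter $p$ always denotes one that is continuous and strictly positive. Examples are the heat kernel and the normalized Gaussian kernels of diffusion maps [5].

**Generators.** A *generator* for $p$ with noise dimension $D$ is a continuous map $g:M\times\mathbb R^D\to M$ such that:

1. for every $x$, the point $g(x,\epsilon)$ has law $p(x,y)\,dy$ when $\epsilon\sim\mathcal N(0,I_D)$;
2. for every $\epsilon$, the map $g(\cdot,\epsilon)$ is a homeomorphism of $M$.

Condition 1 is the reparameterization trick [12], required to hold exactly. Condition 2 says that a step neither merges data points nor misses part of $M$. Smoothness is joint in $(x,\epsilon)$ and local. For noninteger $s$, class $C^s$ means that the derivatives of order $\lfloor s\rfloor$ are locally Hölder with exponent $s-\lfloor s\rfloor$.

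**Forced corank.** For an integer $k\ge0$, define
$$c_k(M)=\min_{X_1,\dots,X_{d+k}}\ \max_{x\in M}\Big(d-\dim\operatorname{span}\{X_i(x)\}\Big),$$
where the $X_i$ are continuous vector fields. A lower bound on rank is an open condition, so smooth fields give the same number. The sequence $c_k(M)$ is nonincreasing.

**Locally bi-Lipschitz encoders.** We have $c_0(M)=0$ exactly when $M$ is parallelizable. For $k\ge1$, Hirsch's theorem [9] says that $c_k(M)=0$ exactly when $M$ immerses in $\mathbb R^{d+k}$. A smooth map is an immersion if and only if it is locally bi-Lipschitz. Thus $c_k(M)$ measures the obstruction to the encoder property used in [14].

## 3 Motivation and related work

For one-shot normalizing flows, Cornish et al. [6] show that a topological mismatch forces the bi-Lipschitz constant to diverge as the fit improves. Reparameterizations on manifolds take their noise in a Lie algebra [7], where the tangent bundle is trivial, or in an ambient or latent Euclidean space [14,16].

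Representing a Markov chain by random maps is an older problem [11]. Blumenthal and Corson [4] obtain continuous maps under a full-support hypothesis, and Quas [17] obtains smooth maps for smooth positive densities. Araújo [1] builds families of diffeomorphisms without prescribing their law. The closest work is by Jost, Kell and Rodrigues [10], who obtain random diffeomorphisms for sufficiently regular small perturbations of a fixed diffeomorphism. They observe that earlier constructions with $d$ noise coordinates presuppose a trivial tangent bundle, and they avoid this by embedding $M$. These works do not determine the least noise dimension, which is our subject.

Several of our tools have known sources. Rough random fields tend to have regular occupation densities [8], and we prove the version we need by the martingale method of Shmerkin and Suomala [19]. Our rank condition for smooth maps is an analogue of Birch's condition for systems of quadratic forms [3]. The characteristic class in the lower bound is the classical Thom polynomial of a real degeneracy locus [18].

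## 4 Method

### 4.1 The lower bound

Suppose that $\partial_\epsilon g$ has rank $d-c$ at some point and that $g$ is $C^s$ with $s\le 2$. A noise ball of radius $r$ is then sent into a set of volume $O(r^{d+(s-1)c})$. Its probability is of order $r^{D}$, and a bounded density requires the volume to be at least of that order. This argument uses much less than the definition of a generator.

**Proposition 1.** *Let $B\subset\mathbb R^D$ be an open ball and let $g:M\times B\to M$ be of class $C^s$, with $1\le s\le2$. Suppose that each $g(x,\cdot)$ sends Lebesgue measure to a measure with bounded density, and that $g(\cdot,\epsilon_0)$ is a homotopy equivalence for some $\epsilon_0$. Then $k=D-d\ge0$ and*
$$k\ge(s-1)\,c_k(M).$$
*If $k=0$, then $M$ is parallelizable.*

In particular, the bound applies to every $M$-valued step with bounded transition densities that reconstructs its input at zero noise.

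### 4.2 The sampling procedure

The matching construction has four stages.

1. Take vector fields of optimal corank. Their flows form a small $D$-parameter family of diffeomorphisms.
2. Perturb the family by a random field with almost the critical smoothness. This spreads out the mass that would accumulate at singular points. One realization of the field is then fixed.
3. Wind the noise space infinitely often around this family while drifting slowly through $\mathcal G$. This reaches a dense set of diffeomorphisms with no additional noise coordinate.
4. Choose a density on the resulting noise space that yields exactly $p$, and transport the Gaussian to it.

Only the last stage depends on $p$.

## 5 Theory

All results are proved in the Appendix.

**Theorem 1.** *Let $k\ge0$, $D=d+k$ and $c=c_k(M)$. The following hold for every $p$.*

*(a) If $c=0$, there is a $C^\infty$ generator with noise dimension $D$.*

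*(b) If $c\ge1$, there is a generator with noise dimension $D$ that is of class $C^s$ for every $s<1+k/c$.*

*(c) If $k<c$, no generator with noise dimension $D$ is of class $C^s$ for any $s>1+k/c$. If $k=0<c$, none is of class $C^1$.*

*In (a) and (b), every $g(\cdot,\epsilon)$ lies in $\mathcal G$. Moreover $g(x,\epsilon)=G(x,T(\epsilon))$, where $G$ is independent of $p$ and $T$ is a smooth diffeomorphism onto a fixed noise domain.*

Below $C^2$, the volume count of Section 4.1 therefore gives the exact threshold. The last assertion says that one fixed decoder, combined with a change of variables in the noise alone, produces every positive continuous walk on $M$.

**Theorem 2.** *Let $1\le s\le2$ and $\kappa=(s-1)\sqrt{d/s}$.*

*(a) Every $p$ on every $M$ has a $C^s$ generator with $D=d+\lfloor\kappa\rfloor+1$.*

*(b) Let $M=\mathbb{CP}^{d/2}$ if $d$ is even, and $M=\mathbb{CP}^{(d-1)/2}\times S^1$ if $d$ is odd. For every $p$, every $C^s$ generator has $D>d+\kappa-3$.*

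*For $s=1$, the least noise dimension is $d$ if $M$ is parallelizable and $d+1$ otherwise.*

The square root arises because corank $c$ has codimension $c(k+c)$. Topology can force it roughly when $c(k+c)\le d$, and a generator can tolerate it when $(s-1)c<k$.

Beyond $C^2$, quadratic terms can take over the role of roughness, and the order of the answer stays the same.

**Theorem 3.** *Let $D=d+k$ with $k\ge0$. The following hold for every $p$.*

*(a) If $k(k+1)/2\ge d$, there is a $C^\infty$ generator with noise dimension $D$.*

*(b) There is a $C^\infty$ generator with noise dimension $D$ and $\operatorname{rank}\partial_\epsilon g=d$ everywhere if and only if $c_k(M)=0$. For $k\ge1$, this is equivalent to the existence of a smooth locally bi-Lipschitz map $M\to\mathbb R^D$.*

By Theorems 2 and 3, the worst-case excess $D-d$ for $C^\infty$ generators lies between $\sqrt{d/2}-3$ and $\lceil\sqrt{2d}\rceil$.

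Finally, saving noise coordinates need not spoil the bi-Lipschitz constant of a typical step.

**Theorem 4.** *Let $K>1$ and $\tau<1$. There is $t_0>0$ with the following property. If $p$ is the heat kernel at a time $0<t<t_0$, the generators in Theorems 1–3 can be chosen so that $g(\cdot,\epsilon)$ is $K$-bi-Lipschitz with probability greater than $\tau$.*

## 6 Examples

### 6.1 Planar shapes

Configurations of six landmarks in the plane, not all coincident, form $\mathbb{CP}^4$ modulo translation, rotation and scale. Here $d=8$. Lemma 1 below gives $c_1\ge c_2\ge2$ and $c_1(1+c_1)\le8$, so $c_1=2$. With nine noise coordinates, generators exist in every class below $C^{3/2}$ and in no class above it.

### 6.2 Unsigned directions

The space $\mathbb{RP}^{256}$ is not parallelizable, and its least immersion dimension is $511$ [15, §4]. Our theorems give the following.

| Generator | Noise dimension |
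|---|---|
| $C^1$ | exactly $257$ |
| $C^2$ | at most $268$ |
| $C^\infty$ | at most $279$ |
| $C^\infty$ and of full rank | exactly $511$ |

## 7 Discussion

For an exact homeomorphic random walk, prior mismatch costs at most one extra noise coordinate in class $C^1$. In class $C^2$ it costs $\sqrt{d/2}+O(1)$ in the worst case. The savings over an encoder come from allowing the noise Jacobian to lose rank.

These are existence results. They give no training algorithm and no derivative bounds that are uniform over all $\epsilon\in\mathbb R^D$. Three questions remain: (1) When is the endpoint $s=1+k/c_k$ attained for $k\ge1$? (2) Is the $C^2$ constant $1/\sqrt2$ also correct for $C^\infty$ generators? (3) What happens when the transition density has zeros?

## A Appendix

### A.1 Results from the literature

**(R1) Transversality.** Consider a closed subset of a vector bundle over $M$ whose fibre is a semialgebraic set, invariant under the structure group, of codimension greater than $d$. Some smooth section avoids it. The $d\times(d+k)$ matrices of rank $d-c$ have codimension $c(k+c)$. Symmetric matrices of corank at least $e$ have codimension $e(e+1)/2$.

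**(R2) Transport** [21]. For $D\ge2$, any two smooth positive probability densities on $\mathbb R^D$ are related by a smooth diffeomorphism.

**(R3) Stationary phase** [20, Ch. VIII]. Suppose that a smooth real phase $\phi$ has Hessian of rank at least $n$ at $w_0$. For smooth amplitudes $a$ supported near $w_0$,
$$\int e^{iR(\phi+\ell)}a=O(R^{-n/2}).$$
The bound is uniform for linear functions $\ell$ in a bounded set, and locally uniform in smooth parameters of $\phi$. (Apply the nondegenerate estimate on the translates of a suitable $n$-plane.)

**(R4) Localization** [2]. If a torus acts on a closed oriented manifold with finitely many fixed points $z$, the integral of an equivariant cohomology class $\alpha$ is $\sum_z\alpha|_z/e(T_z)$, where $e$ is the equivariant Euler class.

**(R5) Stochastic flows** [13, Ch. 4]. There is a continuous $\mathcal G$-valued process $F_t$ with $F_0=\mathrm{id}$ such that $F_t(x)$ has the heat kernel law for every $x$. An example is the gradient Brownian flow of an isometric embedding.

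When comparing derivatives, we regard $M$ as a submanifold of a Euclidean space.

### A.2 The obstruction

**Proof of Proposition 1.** Fix $x$, and let $\partial_\epsilon g(x,\epsilon_0)$ have rank $d-c(x)$. Work in a chart and apply Taylor's theorem. The image of the ball $B(\epsilon_0,r)$ lies in a box with $d-c(x)$ sides of length $O(r)$ and $c(x)$ sides of length $O(r^s)$. The latter sides have length $o(r)$ even when $s=1$. Boundedness of the density gives
$$r^D\le C\,r^{d+(s-1)c(x)}\qquad(r\to0).$$
Hence $k\ge(s-1)c(x)\ge0$. If $k=0$ and $c(x)>0$, we would get $r^d=o(r^d)$. So $k=0$ forces $c(x)=0$.

Put $f=g(\cdot,\epsilon_0)$ and let $h$ be a homotopy inverse. The partial derivatives $\partial_{\epsilon_i}g(\cdot,\epsilon_0)$ are $D$ continuous sections of $f^*TM$. Pulling back by $h$ gives $D$ sections of $(f\circ h)^*TM\cong TM$. Therefore $c_k(M)\le\max_xc(x)$. ∎

**Lemma 1.** *(a) For every $M$, the number $c=c_k(M)$ satisfies $c(k+c)\le d$.*

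*(b) Let $k\ge0$ and $c\ge2$ be even, with $c(k+c)\le2m$. Then $c_k(\mathbb{CP}^m)\ge c$ and $c_k(\mathbb{CP}^m\times S^1)\ge c$.*

*Proof.* Part (a) follows from (R1).

Suppose that (b) fails. In the first case put $V=T\mathbb{CP}^m$. In the second, restrict to $\mathbb{CP}^m\times\{\mathrm{pt}\}$ and add one trivial line and its unit section, so that $V=T\mathbb{CP}^m\oplus\mathbb R^2$. In both cases $V$ is oriented of even rank $2n$. It has $2n+k$ sections whose span has codimension less than $c$ everywhere.

Let $\pi$ be the projection of the Grassmann bundle of $c$-planes $S\subset V$. Projecting the sections orthogonally to $S$ gives a nowhere vanishing section of
$$S^{\oplus(2n+k)}\cong(S\otimes\mathbb C)^{\oplus(n+k/2)}.$$
Put $a=c/2$ and $b=(k+c)/2$, and write $\mathsf p_i$ for rational Pontryagin classes. The Euler class of this bundle is $\pm\mathsf p_a(S)^{n+k/2}$, so that class vanishes.

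The fibre $\mathrm{Gr}_c(\mathbb R^{2n})$ is orientable, and the structure group $SO(2n)$ is connected. We may thus integrate over the fibre. By the splitting principle, the result can be computed from (R4) for the maximal torus of $SO(2n)$.

Let $t_1,\dots,t_n$ be the squared weights of the coordinate planes. Their elementary symmetric functions are the classes $\mathsf p_i(V)$. The fixed points are the sums of $a$ coordinate planes, indexed by subsets $I\subset\{1,\dots,n\}$. At such a point, $\mathsf p_a(S)=\prod_{i\in I}t_i$. The tangent space $\operatorname{Hom}(S,S^\perp)$ has Euler class $\pm\prod_{i\in I,j\notin I}(t_i-t_j)$. The sign is independent of $I$, because permutations of the planes belong to $SO(2n)$. Hence
$$0=\pm\pi_*\,\mathsf p_a(S)^{n+k/2}=\sum_{|I|=a}\frac{\prod_{i\in I}t_i^{\,n+k/2}}{\prod_{i\in I,\,j\notin I}(t_i-t_j)}=\mathsf s_{(b^a)}(t_1,\dots,t_n).$$
Here $\mathsf s_{(b^a)}$ is the Schur polynomial of the rectangle with $a$ rows of length $b$. The last equality is the Laplace expansion of its bialternant formula.

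The total Pontryagin class of $V$ is $(1+h^2)^{m+1}$, where $h$ generates $H^2(\mathbb{CP}^m)$ [15, §15]. Writing the Schur polynomial in elementary symmetric functions, we obtain
$$\mathsf s_{(b^a)}(\underbrace{1,\dots,1}_{m+1})\;h^{2ab}=0.$$
The coefficient counts semistandard tableaux and is positive because $a\le m+1$. Also $2ab=c(k+c)/2\le m$, so $h^{2ab}\ne0$. This is a contradiction. ∎

### A.3 Singular maps with continuous densities

Let $V\subset\mathbb R^D$ be open. Call a continuous map $G:M\times V\to M$ *diffuse* if, for each $\sigma\in C_c(V)$, there is $P_\sigma\in C(M\times M)$ with
$$G(x,\cdot)_*(\sigma\,d\epsilon)=P_\sigma(x,y)\,dy\qquad\text{for every }x.$$
This property is local in $V$ and invariant under smooth changes of variables in $V$.

It suffices to check it on a fixed countable family of nonnegative functions in $C_c^\infty(V)$. Indeed, choose the family so that each nonnegative $\sigma\in C_c(V)$ satisfies $|\sigma-\sigma_n|\le\sigma_0/n$ for some members $\sigma_0,\sigma_1,\dots$. Then $|P_{\sigma_n}-P_{\sigma_{n'}}|\le(1/n+1/n')P_{\sigma_0}$, so $P_{\sigma_n}$ converges uniformly.

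**A random field.** Let $D=d+k$. Assume either that $k\ge1$ and $1\le c\le d$, or that $k=0$ and $c=d$. Put
$$H=1+k/c,\qquad\delta_j=j^6\,2^{-jH}.$$
Fix $\varphi\in C_c^\infty((-1,2)^D)$ equal to $1$ on $[0,1]^D$. Let $\xi_{j,q}$ be independent random vectors with a common smooth density supported in the unit ball of $\mathbb R^N$. Define
$$Z_j(\epsilon)=a_0\sum_{i=1}^j\delta_i\sum_{q\in\mathbb Z^D}\xi_{i,q}\,\varphi(2^i\epsilon-q),\qquad Z=\lim_{j\to\infty}Z_j. \tag{A.1}$$
The $i$th term has $C^s$ norm $O(\delta_i2^{is})$. So for each $s<H$ the series converges in $C^s$, with deterministic bounds. Choose $a_0>0$ so small that always $|Z_j|\le1$ and, when $k\ge1$, also $\|dZ_j\|\le1$.

**Lemma 2.** *Let $F:M\times V\times\mathbb R^N\to M$ be smooth. Assume that at every $(x,\epsilon,z)$ with $|z|\le1$:*

*(i) $\partial_zF$ is surjective;*

*(ii) $\partial_\epsilon F+(\partial_zF)L$ has rank at least $d-c$ for every linear $L:\mathbb R^D\to\mathbb R^N$ with $\|L\|\le1$.*

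*Then $(x,\epsilon)\mapsto F(x,\epsilon,Z(\epsilon))$ is almost surely diffuse.*

*Proof.* Fix $0\le\sigma\in C_c^\infty(V)$. We work on a compact neighborhood of its support and take $j$ large. All constants are deterministic and independent of $j,x,y$. Let $\mathcal F_j$ be generated by the first $j$ levels of (A.1), and write $F_j(x,\epsilon)=F(x,\epsilon,Z_j(\epsilon))$.

*Step 1: conditional densities.* The tail $Z(\epsilon)-Z_j(\epsilon)$ is independent of $\mathcal F_j$ and has size at most $C\delta_j$. For a suitable $q$, it equals $a_0\delta_{j+1}\xi_{j+1,q}$ plus an independent vector. It therefore has a smooth density bounded by $C\delta_j^{-N}$, with gradient bounded by $C\delta_j^{-N-1}$.

By (i), the map $z\mapsto F(x,\epsilon,z)$ is a projection in local coordinates that depend smoothly on $(x,\epsilon)$. Integrate over its $(N-d)$-dimensional fibres. This shows that, given $\mathcal F_j$, the point $F(x,\epsilon,Z(\epsilon))$ has a density $\pi_j(x,\epsilon,y)$ satisfying
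$$0\le\pi_j\le C\delta_j^{-d}\,\mathbf 1\{|F_j(x,\epsilon)-y|\le C\delta_j\},\qquad|\nabla_{x,y}\pi_j|\le C\delta_j^{-d-1}. \tag{A.2}$$
This density depends on the randomness only through $Z_j(\epsilon)$. The tower property and continuity in $y$ give $\mathbb E[\pi_{j+1}\mid\mathcal F_j]=\pi_j$ pointwise. Put
$$u_j(x,y)=\int\sigma(\epsilon)\,\pi_j(x,\epsilon,y)\,d\epsilon.$$

*Step 2: one cube contributes little.* Let $Q$ be a dyadic cube of side $2^{-j}$ meeting the support of $\sigma$. We claim that
$$\big|\{\epsilon\in Q:|F_j(x,\epsilon)-y|\le C\delta_j\}\big|\le C'\delta_j^{\,d-c}\,2^{-j(k+c)}. \tag{A.3}$$
For $c=d$ this is just the volume of $Q$. Otherwise $k\ge1$. By (ii) and compactness, the $(d-c)$th largest singular value of $\partial_\epsilon F_j$ is at least some fixed $\lambda>0$. These derivatives are uniformly equicontinuous, since $H>1$.

Let $E$ be spanned by the first $d-c$ right singular vectors at the center of $Q$. For large $j$,
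$$|F_j(x,\epsilon)-F_j(x,\epsilon')|\ge\tfrac\lambda2|\epsilon-\epsilon'|\qquad\text{if }\epsilon,\epsilon'\in Q,\ \epsilon-\epsilon'\in E.$$
So the set in (A.3) meets each translate of $E$ in a set of diameter $O(\delta_j)$. Since $E^\perp$ has dimension $k+c$, Fubini's theorem proves (A.3).

Combining (A.2), (A.3) and $Hc=k+c$, we get
$$\int_Q\sigma\,\pi_j\,d\epsilon\le C\delta_j^{-c}\,2^{-j(k+c)}=Cj^{-6c}\le Cj^{-6}. \tag{A.4}$$

*Step 3: concentration.* Fix $(x,y)$ and condition on $\mathcal F_j$. Write $u_{j+1}=\sum_QU_Q$, where $Q$ ranges over dyadic cubes of side $2^{-j-1}$ and $U_Q=\int_Q\sigma\pi_{j+1}\,d\epsilon$. By (A.4), $0\le U_Q\le Cj^{-6}$. The conditional means sum to $u_j$, so the conditional variances sum to at most $Cj^{-6}u_j$.

The variable attached to the cube with index $q$ depends only on the $\xi_{j+1,q'}$ with $|q-q'|_\infty\le1$. The variables in each residue class modulo $3\mathbb Z^D$ are thus conditionally independent. Apply Bernstein's inequality to each of the $3^D$ classes. For some $\gamma>0$, this yields
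$$\mathbb P\big(|u_{j+1}-u_j|>j^{-2}(1+u_j)\,\big|\,\mathcal F_j\big)\le C\exp\Big(-\gamma\,\frac{j^{-4}(1+u_j)^2}{j^{-6}(1+u_j)}\Big)\le Ce^{-\gamma j^2}.$$

*Step 4: all points at once.* Choose a net in $M\times M$ of mesh $j^{-2}\delta_j^{d+1}$, with at most $e^{Cj}$ points. By (A.2), $u_j$ and $u_{j+1}$ have Lipschitz constant at most $C\delta_j^{-d-1}$. A union bound and the Borel–Cantelli lemma show that, almost surely, for all large $j$,
$$\|u_{j+1}-u_j\|_\infty\le Cj^{-2}(1+\|u_j\|_\infty).$$
Since $\sum j^{-2}<\infty$, the sequence is bounded and converges uniformly to a continuous function $u$.

Each probability density $\pi_j(x,\epsilon,\cdot)$ is supported within $C\delta_j$ of $F(x,\epsilon,Z(\epsilon))$. So for every $x$, the measures $u_j(x,y)\,dy$ converge weakly to the pushforward of $\sigma\,d\epsilon$. Hence $P_\sigma=u$. Only countably many $\sigma$ need to be considered. ∎

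**A smooth substitute.** Let $h$ be a smooth map from an open subset of $\mathbb R^D$ to $M$, and suppose $dh$ has rank $d-c$ at a point. Say that $h$ satisfies **(N)** there if, in a chart,
$$\operatorname{rank}\big(\xi\cdot d^2h|_{\ker dh}\big)\ge2c+1\qquad\text{for all covectors }\xi\ne0\text{ with }\xi\circ dh=0.$$
This restricted quadratic form is invariant under changes of coordinates in source and target. The condition is vacuous at a submersive point.

For such $\xi$, the Hessian of $(\epsilon,\xi)\mapsto\xi\cdot h(\epsilon)$ is
$$\begin{pmatrix}\xi\cdot d^2h&dh^{\mathsf T}\\ dh&0\end{pmatrix}.$$
Its rank is $2(d-c)+\operatorname{rank}(\xi\cdot d^2h|_{\ker dh})$, so (N) says that this rank is at least $2d+1$. By compactness of the unit sphere of covectors, (N) is an open condition on $2$-jets.

**Lemma 3.** *Let $G:M\times V\to M$ be smooth, and suppose each $G(x,\cdot)$ satisfies (N) everywhere. Then $G$ is diffuse.*

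*Proof.* Localize in $x$ and $\epsilon$ so that $G$ takes values in one chart, and let $\sigma$ be smooth. Decompose the pushforward of $\sigma\,d\epsilon$ dyadically in frequency. The low-frequency part is continuous in $(x,y)$. The part at frequency $R=2^j$ is
$$(2\pi)^{-d}R^d\iint e^{iR\,\xi\cdot(G(x,\epsilon)-y)}\,\chi(\xi)\,\sigma(\epsilon)\,d\epsilon\,d\xi,$$
where $\chi$ is a fixed smooth function supported in an annulus.

Use a finite partition of unity in $(\epsilon,\xi)$. Near a point with $\xi\circ\partial_\epsilon G\ne0$, integration by parts in $\epsilon$ gives rapid decay. Near any other point, (R3) bounds the integral by $CR^{-(2d+1)/2}$. The dyadic part is therefore $O(R^{-1/2})$, locally uniformly in $(x,y)$. The series converges to a continuous density. ∎

**Lemma 4.** *If $k(k+1)/2\ge d$, there is a smooth family $\Phi^0_\epsilon\in\mathcal G$, defined for $\epsilon$ near $0$ in $\mathbb R^{d+k}$, such that every map $\epsilon\mapsto\Phi^0_\epsilon(x)$ satisfies (N).*

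*Proof.* Consider pairs $(A,Q)$ consisting of a linear map and a quadratic map from $\mathbb R^{d+k}$ to $\mathbb R^d$. Those for which $A+Q$ fails (N) at $0$ form a closed semialgebraic set, invariant under $GL(d)$. We estimate its codimension for each corank $c\ge1$ of $A$.

If $c\ge k$, the codimension is at least $c(k+c)\ge2k^2>k(k+1)/2$.

If $c<k$, then $\ker A$ has dimension $k+c$. Failure of (N) means that $\xi\cdot Q|_{\ker A}$ has corank at least $k-c$, for some $\xi$ in a projective space of dimension $c-1$. The codimension is therefore at least
$$c(k+c)+\frac{(k-c)(k-c+1)}2-(c-1)=\frac{k(k+1)}2+\frac{3c(c-1)}2+1.$$

In both cases the codimension exceeds $d$. By (R1), there is a smooth field of pairs $(A_x,Q_x)$ with values in $T_xM$ that avoids this set. Put
$$\Phi^0_\epsilon(x)=\exp_x\big(A_x\epsilon+Q_x(\epsilon)\big).$$
For small $\epsilon$ these maps lie in $\mathcal G$, and (N) holds by openness and compactness of $M$. ∎

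### A.4 Winding the noise space

Let $D=d+k\ge2$ and let $B$ be the open unit ball of $\mathbb R^D$. Define
$$\Omega=\mathbb R\times(1,5)\times(-2,2)^{D-2},\qquad W(\theta,r,u)=(r\cos\theta-3,\ r\sin\theta,\ u).$$
The domain $\Omega$ is diffeomorphic to $\mathbb R^D$. The map $W$ is a local diffeomorphism, periodic in $\theta$, and $W(\overline\Omega)$ is compact. For each integer $n$, the region $|\theta-2\pi n|<\pi/2$ contains an open set $B_n$ that $W$ maps diffeomorphically onto $B$.

Fix a countable dense set $\mathcal D\subset\mathcal G$. Call a map $G:M\times\Omega\to M$ *universal* if:

- it is diffuse, and every $G(\cdot,\omega)$ lies in $\mathcal G$;
- there is a continuous family $\Phi:B\to\mathcal G$ such that, for each $f\in\mathcal D$, infinitely many $n$ satisfy
$$G(\cdot,\omega)=f\circ\Phi_{W(\omega)}\qquad\text{for all }\omega\in B_n. \tag{A.5}$$

**Lemma 5.** *There is a universal map $G$ with the stated properties in each of the following cases.*

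*(a) If $c_k(M)=0$, then $G$ is smooth and $\partial_\omega G$ is everywhere surjective.*

*(b) If $k(k+1)/2\ge d$, then $G$ is smooth.*

*(c) If $c_k(M)\ge1$, then $G$ is of class $C^s$ for all $s<1+k/c_k(M)$.*

*Proof.* In cases (a) and (c), take smooth fields $X_1,\dots,X_D$ attaining $c_k(M)$. Let $\Phi^0_\epsilon$ be the time-one flow of $\sum\epsilon_iX_i$. Near $\epsilon=0$, its derivative in $\epsilon$ has rank at least $d-c_k(M)$. In case (b), use the family of Lemma 4. After rescaling $\epsilon$, the rank bound, or (N), holds on a neighborhood of $W(\overline\Omega)$.

Given $\beta>0$, choose a smooth path $f_\theta$ in $\mathcal G$, for $\theta\in\mathbb R$, with two properties. First, each $f\in\mathcal D$ is its constant value on infinitely many of the intervals $|\theta-2\pi n|\le\pi/2$. Second, its velocity $v_\theta=(df_\theta)^{-1}\partial_\theta f_\theta$ satisfies
$$\|v_\theta\|_{C^1}+\|\partial_\theta v_\theta\|_{C^0}\le\beta.$$
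To obtain such a path, list $\mathcal D$ with infinite repetitions, join consecutive entries by isotopies that are constant near their ends, and traverse each isotopy slowly enough.

*Cases (a) and (b).* For $\omega=(\theta,r,u)$, set
$$G(x,\omega)=f_\theta\big(\Phi^0_{W(\omega)}(x)\big).$$
At a point with $\theta=\theta_0$, the $2$-jet in $\omega$ of $f_{\theta_0}^{-1}\circ G$ is within $C\beta$ of that of $\Phi^0_{W(\omega)}(x)$. By periodicity, the latter jets range over a compact set of surjective jets in case (a), and of jets satisfying (N) in case (b). Both conditions are open and invariant under diffeomorphisms of the target. Thus they hold for $G$ when $\beta$ is small. Lemma 3 shows that $G$ is diffuse, and (A.5) holds with $\Phi=\Phi^0$.

*Case (c).* Put $c=c_k(M)$ if $k\ge1$, and $c=d$ if $k=0$. In both cases $H=1+k/c_k(M)$. Choose smooth fields $Y_1,\dots,Y_N$ spanning every tangent space, and let $\Psi_z$ be the time-one flow of $\sum z_iY_i$. For small $z$, the derivative $\partial_z\Psi_z(x)$ is surjective for all $x$. With $Z$ as in (A.1) and $\eta>0$ small, set
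$$\Phi_\epsilon=\Psi_{\eta Z(\epsilon)}\circ\Phi^0_\epsilon,\qquad G(x,\omega)=f_\theta\big(\Phi_{W(\omega)}(x)\big).$$
This map has the required smoothness and satisfies (A.5).

Cover $\Omega$ by countably many open sets on which $\epsilon=W(\omega)$ is a coordinate. On each of them, $G=F(x,\epsilon,Z(\epsilon))$ with
$$F(x,\epsilon,z)=f_{\theta(\epsilon)}\circ\Psi_{\eta z}\circ\Phi^0_\epsilon(x),\qquad|d\theta|\le1.$$
Hypothesis (i) of Lemma 2 holds for small $\eta$. For $|z|\le1$ and $\|L\|\le1$, we have
$$(df_\theta)^{-1}\big(\partial_\epsilon F+(\partial_zF)L\big)=\partial_\epsilon\Phi^0_\epsilon(x)+O(\beta+\eta).$$
The error is uniform over all the coordinate sets. So one small choice of $\beta$ and $\eta$ gives hypothesis (ii) on all of them. By Lemma 2, $G$ is diffuse for almost every realization of $Z$. Fix such a realization. ∎

### A.5 Choosing the noise density

Fix a universal map $G$. For $f\in\mathcal G$ and a probability density $\sigma\in C_c^\infty(B)$, let $P_{f,\sigma}(x,\cdot)$ be the density of $f\circ\Phi_\epsilon(x)$ with $\epsilon\sim\sigma$. By (A.5), it exists and is jointly continuous when $f\in\mathcal D$. For $h\in\mathcal G$,
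$$P_{h\circ f,\sigma}(x,y)=P_{f,\sigma}(x,h^{-1}y)\operatorname{Jac}(h^{-1})(y).$$
Hence $f\mapsto P_{f,\sigma}$ is a continuous map from all of $\mathcal G$ to $C(M\times M)$.

**Lemma 6.** *Every continuous transition density $q$ is a uniform limit of finite convex combinations of densities $P_{f,\sigma}$ with $f\in\mathcal D$.*

*Proof.* *Step 1: weak approximation.* Let $X$ be uniform on $M$. We construct finitely valued random elements $F\in\mathcal G$, independent of $X$, such that the law of $(X,F(X))$ tends weakly to $q(x,y)\,dx\,dy$.

Take disjoint closed geodesic balls $Q_1,\dots,Q_n$ of radius less than $\delta$, with centers $x_i$ and total volume greater than $1-\delta$. For any points $y_1,\dots,y_n$, some element of $\mathcal G$ sends each $Q_i$ into $B(y_i,\delta)$. Indeed, since $M$ is connected and $d\ge2$, the group $\mathcal G$ is transitive on $n$-tuples of distinct points. So we can send the $x_i$ to distinct points near the $y_i$, and precede this by a radial contraction of each $Q_i$ within disjoint, slightly larger balls.

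Now draw $y_i$ from $q(x_i,\cdot)$, round it to a finite $\delta$-net, and let $F$ be a corresponding diffeomorphism. Uniform continuity of $q$ gives the weak convergence as $\delta\to0$.

*Step 2: smoothing on both sides.* Put $P=P_{\Phi_0^{-1},\sigma}$. Let $\Psi_z$ be the flows from the proof of Lemma 5, and give $z$ a smooth density supported near $0$. Then $\Psi_z(x)$ has a smooth transition density $\Lambda(x,y)$. We have
$$\iint P(x,x')\,q(x',y')\,\Lambda(y',y)\,dx'dy'=\mathbb E\Big[q\big(\Phi_0^{-1}\Phi_\epsilon x,\ \Psi_z^{-1}y\big)\operatorname{Jac}(\Psi_z^{-1})(y)\Big].$$
This is uniformly as close to $q$ as we wish, provided the supports of $\epsilon$ and $z$ are close enough to $0$. Fix such densities.

The functions $(x',y')\mapsto P(x,x')\Lambda(y',y)$, indexed by $(x,y)$, form a compact subset of $C(M\times M)$. By Step 1, the double integral is therefore a uniform limit of functions
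$$\mathbb E\int P(x,x')\,\Lambda(F(x'),y)\,dx'=\mathbb E\,P_{\Psi_z\circ F\circ\Phi_0^{-1},\,\sigma}(x,y).$$
The random diffeomorphism on the right ranges over a compact subset of $\mathcal G$. Approximate it by one that takes finitely many values in $\mathcal D$, and use the continuity of $f\mapsto P_{f,\sigma}$. ∎

**Lemma 7.** *For every $p$, there is a smooth diffeomorphism $T:\mathbb R^D\to\Omega$ such that $g(x,\epsilon)=G(x,T(\epsilon))$ is a generator for $p$.*

*Proof.* Take a locally finite smooth partition of unity $(\sigma_i)$ on $\Omega$ with compact supports. Choose $b_i>0$ with $\sum b_i\|P_{\sigma_i}\|_\infty<\min p$. Then $\rho_0=\sum b_i\sigma_i$ is smooth and positive. The remainder
$$q_0=p-\sum_ib_iP_{\sigma_i}$$
is continuous and positive. Its mass $m_0=\int q_0(x,y)\,dy=1-\int\rho_0$ is independent of $x$.

Suppose that $q_n$ is continuous and positive, with constant mass $m_n$. Apply Lemma 6 to $q_n/m_n$. It gives a finite convex combination $R_n=\sum_lw_lP_{f_l,\sigma}$ such that
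$$q_{n+1}=q_n-\tfrac12m_nR_n>0.$$
The new remainder has mass $m_n/2$.

For each $f_l$, select a set $B_{n_l}$ that satisfies (A.5) and has not been used before. On it, place the density $\frac12m_nw_l\,(\sigma\circ W)\,|\det dW|$. Let $\rho_{n+1}$ be the sum of these finitely many densities. Its pushforward under $G(x,\cdot)$ has density $\frac12m_nR_n(x,\cdot)$.

The sets $B_n$ are disjoint and locally finite. So $\rho=\sum_{n\ge0}\rho_n$ is smooth and positive, and its total mass is $1$. For every $x$, the pushforward of $\rho_0+\dots+\rho_n$ has density $p(x,\cdot)-q_n(x,\cdot)$. Since $\|q_n(x,\cdot)\|_1=2^{-n}m_0\to0$, the pushforward of $\rho$ is exactly $p(x,y)\,dy$.

By (R2), there is a smooth diffeomorphism $T$ sending $\mathcal N(0,I_D)$ to $\rho$. ∎

### A.6 Proofs of the theorems

**Proof of Theorem 1.** Parts (a) and (b), and the final assertion, follow from Lemmas 5 and 7.

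For (c), restrict a generator to a ball of noise values. The Gaussian density is bounded below there and $p$ is bounded, so Proposition 1 applies. A generator of class $C^s$ with $s>1+k/c$ is also of class $C^{s'}$ for $s'=\min(s,2)$. Since $k<c$, we have $(s'-1)c>k$, which contradicts the proposition. Its last sentence handles $k=0$. ∎

**Proof of Theorem 2.** (a) Let $k=\lfloor\kappa\rfloor+1$ and $c=c_k(M)$. By Theorem 1, it suffices to show that $(s-1)c<k$. This is clear for $s=1$. If it failed for $s>1$, then
$$c(k+c)\ge\frac{s\,k^2}{(s-1)^2}>d,$$
contradicting Lemma 1(a).

(b) Let $c$ be the largest even integer not exceeding $\sqrt{d/s}$. If $s=1$ or $c=0$, then $\kappa<2$ and the claim follows from $D\ge d$.

Otherwise, let $k\ge0$ be the largest even integer strictly less than $(s-1)c$. The number $c(k+c)$ is even and less than $sc^2\le d$. Lemma 1(b) gives $c_{k'}(M)\ge c$ for all $0\le k'\le k$. Proposition 1 then excludes every $D\le d+k$. Therefore
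$$D-d\ge k+1\ge(s-1)c-1>\kappa-2(s-1)-1\ge\kappa-3.$$

The statement for $s=1$ follows from (a), Theorem 1(a) and Proposition 1. ∎

**Proof of Theorem 3.** Part (a) follows from Lemmas 5(b) and 7. Sufficiency in (b) follows from Lemmas 5(a) and 7, because $T$ is a diffeomorphism.

Conversely, suppose $\partial_\epsilon g$ has full rank, and put $f=g(\cdot,0)$. The continuous fields $y\mapsto\partial_{\epsilon_i}g(f^{-1}y,0)$ span every tangent space, so $c_k(M)=0$. The last equivalence is Hirsch's theorem, as stated in Section 2. ∎

**Proof of Theorem 4.** Fix $1<K_0<K$. By (R5), for all small $t$, the map $F_t$ has bi-Lipschitz constant less than $K_0$ with probability greater than $\tau$. This is an open condition on $\mathcal G$. It therefore also holds for finitely valued random maps $F$ that are close enough to $F_t$ in probability.

Use these maps in Step 1 of Lemma 6, with $q=p$. In Step 2, the maps $\Psi_z$ and $\Phi_0^{-1}\Phi_\epsilon$ can be taken arbitrarily $C^1$-close to the identity. The final approximation by elements of $\mathcal D$ changes bi-Lipschitz constants arbitrarily little.

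Fix $\tau'>\tau$ below the probability just obtained for $F_t$, and choose $w<1$ with $w\tau'>\tau$. We obtain a finite mixture $R$ so close to $p$ that $p-wR>0$, whose maps are $K$-bi-Lipschitz with probability greater than $\tau'$. Place the corresponding noise density, of mass $w$, on finitely many sets $B_n$. Then carry out the construction of Lemma 7 for the positive remainder $p-wR$, which has constant mass $1-w$, and add the two noise densities. The resulting generator is $K$-bi-Lipschitz with probability at least $w\tau'>\tau$. ∎
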